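# The $\varepsilon^4$ threshold for plug-in estimation from filtered multiscale data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary one-dimensional Langevin diffusion in a two-scale potential, with a slow part of quadratic growth, is sampled with step $h\to0$ over a time $T\to\infty$. We ask whether a deterministic convolution filter can make the standard drift and diffusion estimators, applied unchanged to the filtered samples, consistent for the homogenized coefficients. When the fast potential is unknown, weighted averages can do so if and only if $h\gg\varepsilon^2$, in which case no filter is needed. Filters with signed weights can do so if and only if $h\gg\varepsilon^4$, and an extrapolation of two moving averages covers this whole range. For a quadratic slow potential, even fast potentials and $\varepsilon^4\ll h\ll\varepsilon^2$, we determine the smallest worst-case long-time bias of the drift estimator over all filters. It is asymptotic to an explicit constant times $(\varepsilon^4/h)\log(h/\varepsilon^4)$.

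**AMS subject classifications.** 60J60, 62M05, 62M15, 41A20.

**Keywords.** Multiscale diffusion, homogenization, moving average, plug-in estimator, minimax bias, Zolotarev problem.

## 1 Introduction

For $\varepsilon>0$, let $X=(X_t)_{t\in\mathbb R}$ be the stationary solution of

$$dX_t=-\alpha V_0'(X_t)\,dt-\frac1\varepsilon V_1'\Big(\frac{X_t}{\varepsilon}\Big)dt+\sqrt{2\sigma}\,dW_t. \tag{1.1}$$

The slow potential $V_0$ is known. A *model* is a triple $(\alpha,\sigma,V_1)$, with $\alpha,\sigma>0$ and $V_1$ smooth and $L$-periodic. As $\varepsilon\to0$, the process converges in law to the solution of

$$dX^0_t=-AV_0'(X^0_t)\,dt+\sqrt{2\Sigma}\,dW_t, \tag{1.2}$$

where (see [13])

$$A=K\alpha,\qquad \Sigma=K\sigma,\qquad K=\frac{L^2}{\int_0^Le^{-V_1/\sigma}\,dy\int_0^Le^{V_1/\sigma}\,dy}\le1 .$$

We have $K=1$ exactly when $V_1$ is constant. Such a model is called *flat*, and for it (1.1) and (1.2) coincide.

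The data are the samples $x_n=X_{nh}$. The standard estimators for (1.2), evaluated on a sequence $z$ over the time $T=Nh$, are

$$\widehat A(z)=-\frac{\sum_{n=1}^NV_0'(z_{n-1})(z_n-z_{n-1})}{h\sum_{n=1}^NV_0'(z_{n-1})^2},\qquad \widehat\Sigma(z)=\frac1{2T}\sum_{n=1}^N(z_n-z_{n-1})^2. \tag{1.3}$$

Pavliotis and Stuart [13] showed that on raw continuous data these estimators return $(\alpha,\sigma)$, and that subsampling recovers $(A,\Sigma)$. Garegnani [5] takes $h=\varepsilon^\beta$ with $\beta>1$ and proposes to keep every sample and evaluate $\widehat A$ on a moving average. The appeal is that only the data change, while the fitting procedure stays as it is. However, a moving average of growing length sends $\widehat A$ to zero, so [5, Theorem 4.1] does not hold as stated (Remark 1 below). We determine how far the idea can be taken with other weights.

A *filter* is a nonzero, finitely supported, deterministic real sequence $k=(k_j)_{j\in\mathbb Z}$. Its output and transfer function are

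$$z_n=\sum_jk_jx_{n-j},\qquad H(\omega)=\sum_jk_je^{-ij\omega h}.$$

All samples needed to form $z_0,\dots,z_N$ are assumed available. The filter may depend on $\varepsilon,h,N,V_0$ and the class of models, but not on the unknown member of the class. A family of filters is *consistent* at a model if $(\widehat A(z),\widehat\Sigma(z))\to(A,\Sigma)$ in probability as $\varepsilon\to0$. The following is in force throughout.

**Assumption 1.** The potential $V_0$ is smooth, $V_0''$ and $V_0'''$ are bounded, and $xV_0'(x)\ge cx^2-C$ for some $c,C>0$. As $\varepsilon\to0$, we have $h\to0$ and $T\to\infty$.

Take any class that contains a flat and a non-flat model. Theorems 3.1 and 3.2 give the following picture for $h=\varepsilon^\beta$.

| Sampling exponent | Filters consistent on the class |
|---|---|
| $0<\beta<2$ | The identity is consistent. |
| $2\le\beta<4$ | No weighted average is consistent, but an explicit signed filter is. |
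| $\beta\ge4$ | No filter is consistent. |

The threshold $\varepsilon^4$ lies far below the fast time scale $\varepsilon^2$ of (1.1). It arises as follows. The filter must draw its quadratic variation from frequencies $\omega\ll\varepsilon^{-2}$, where the data resemble (1.2). An oscillation of frequency $\omega$ whose discrete quadratic variation per unit time is of order one has variance of order $1/(h\omega^2)$. This variance has to stay bounded, or else $\widehat A$ vanishes. The two requirements are compatible only if $h\gg\varepsilon^4$.

Theorem 4.1 quantifies this obstruction for $\widehat A$ alone. It concerns $V_0(x)=x^2/2$, drift coefficients $A\in[a,b]$, and a bounded class of even fast potentials that includes a constant and a non-constant one. For $\varepsilon^4\ll h\ll\varepsilon^2$,

$$\inf_{k}\ \sup_{\text{models}}\ \Big|\lim_{N\to\infty}\frac{\widehat A(z)}A-1\Big|\ \sim\ \frac{\Gamma_*}{\pi}\operatorname{AGM}(b+a,b-a)\,\frac{\varepsilon^4}h\log\frac h{\varepsilon^4}. \tag{1.4}$$

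Here AGM is the arithmetic–geometric mean, and $\Gamma_*$ is computed from the cell problem.

The closest earlier result is [1, Remark 3.7]. It shows that in continuous time the numerator of the drift estimator vanishes if an exponentially smoothed path replaces $X$ everywhere. For this reason the estimators of [1, 2, 6] combine raw and filtered data. We show that on discrete data this modification can be avoided when $h\gg\varepsilon^4$, and that no choice of filter avoids it otherwise. In volatility estimation, local averages are used together with corrected estimators [7, 11], and filters are fitted to the data [9]. The view of a prefilter as a frequency weighting of the bias is due to Wahlberg and Ljung [15].

Our lower bounds concern (1.3) composed with a filter. They do not apply to subsampling, to data-dependent filters, or to modified estimators such as the rescaled quadratic variation of [5, Section 4.2].

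## 2 Spectral analysis

Let $\mu^\varepsilon$ and $\mu^0$ be the invariant laws of (1.1) and (1.2), with densities proportional to $e^{-(\alpha V_0(x)+V_1(x/\varepsilon))/\sigma}$ and $e^{-\alpha V_0(x)/\sigma}$. The generator $\mathcal L$ of (1.1) is self-adjoint in $L^2(\mu^\varepsilon)$, with Dirichlet form $\mathcal E(F,G)=\sigma\int F'G'\,d\mu^\varepsilon$. We write $\|\cdot\|_p$ for the norms of $L^p(\mathbb P)$ and $L^p(\mu^\varepsilon)$, and $\chi^\varepsilon(x)=\chi(x/\varepsilon)$ for periodic $\chi$.

Constants $c,C$ do not depend on small $\varepsilon$, on $h$ or on the filter. Unless otherwise stated, they are uniform for $\alpha,\sigma$ in compact subsets of $(0,\infty)$ and $V_1$ in bounded subsets of $C^2$.

On the periodic cell, let $\mu\propto e^{-V_1/\sigma}dy$ be a probability measure and $\mathcal L_0=\sigma\partial_y^2-V_1'\partial_y$. The corrector $\Phi$ solves $\mathcal L_0\Phi=V_1'$ with $\int\Phi\,d\mu=0$. The function $\psi=1+\Phi'$ is proportional to $e^{V_1/\sigma}$, and $\int\psi\,d\mu=\int\psi^2d\mu=K$. Set $\varphi=\varepsilon\Phi^\varepsilon$ and $U(x)=x+\varphi(x)$. Then

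$$U'=\psi^\varepsilon,\qquad \mathcal LU=-\alpha V_0'\psi^\varepsilon. \tag{2.1}$$

Expand $\Phi=\sum_jc_je_j$ in orthonormal eigenfunctions of $-\mathcal L_0$, with eigenvalues $\lambda_j\ge c$. Define

$$R(u)=1+\frac1\Sigma\sum_j\frac{\lambda_jc_j^2u^2}{\lambda_j^2+u^2},\qquad \Gamma=\frac1\Sigma\sum_j\frac{c_j^2}{\lambda_j},\qquad \bar u=\min(1,|u|). \tag{2.2}$$

Since $\sum_j\lambda_jc_j^2=\sigma(1-K)$ and $\sum_j\lambda_j^3c_j^2=\sigma\int(V_1'')^2d\mu$, we have

$$0\le R(u)-1\le\Gamma u^2,\qquad 0\le \frac1K-R(u)\le\frac C{1+u^2}. \tag{2.3}$$

The quotient $(R(u)-1)/u^2$ is nonincreasing on $(0,\infty)$ and tends to $\Gamma$ at zero. For a non-flat model, $\Gamma>0$ and $R(u)-1\ge c\bar u^2$, with $c$ depending on the model.

### 2.1 Moment bounds

**Lemma 2.1.** *The spectral gap of $-\mathcal L$ is at least some $\lambda_*>0$ independent of $\varepsilon$. Moreover, let $j\in\{1,2\}$, let $G$ and its first $j$ derivatives be continuous and polynomially bounded, and let $\chi$ be continuous and $L$-periodic. Then*

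$$\Big|\int G\chi^\varepsilon\,d\mu^\varepsilon-\int G\,d\mu^0\int\chi\,d\mu\Big|\le C_G\,\varepsilon^j\|\chi\|_{L^1(\mu)}.$$

*Proof.* A measure $e^{-V}dx$ with $xV'(x)\ge c|x|$ for large $|x|$ satisfies a Poincaré inequality [3]. This applies to $\mu^0$. The inequality passes to $\mu^\varepsilon$ because $c\le d\mu^\varepsilon/d\mu^0\le C$.

For the second claim, write $\chi e^{-V_1/\sigma}$ as its mean plus the $j$-th derivative of a periodic function bounded by $C\|\chi\|_{L^1(\mu)}$. Integrate by parts $j$ times against $Ge^{-\alpha V_0/\sigma}$, and treat the normalizing constant in the same way. □

The next lemma uses the forward–backward martingale decomposition of Lyons and Zheng [12].

**Lemma 2.2.** *Let $p\ge2$ and $g\in L^1\cap L^2(\mathbb R)$. Let $F$ be smooth, with $F'$ and $\mathcal LF$ polynomially bounded. Then*

$$\Big\|\int g\,dF(X_t)\Big\|_p+\Big\|\int g\,\mathcal LF(X_t)\,dt\Big\|_p\le C_p\|F'\|_p\|g\|_{L^2}.$$

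*In particular, the $L^p$ norms of $\int g\,dX_t$ and $\int g\,(X_t-\mathbb EX_0)\,dt$ are at most $C_p\|g\|_{L^2}$.*

*Proof.* By density, take $g$ to be a step function. Let $I$ be its integral against the martingale $F(X_t)-\int^t\mathcal LF(X_s)\,ds$. Let $\tilde I$ be the analogous integral for the reversed process, which has the same law as $X$. Then

$$I-\tilde I=2\int g\,dF(X_t),\qquad I+\tilde I=-2\int g\,\mathcal LF(X_t)\,dt.$$

Both integrals have bracket $2\sigma\int g^2F'(X_t)^2dt$. The Burkholder–Davis–Gundy and Minkowski inequalities give the bound.

For the last claim, take first $F(x)=x$, and then the solution of $\mathcal LF=x-\mathbb EX_0$ given by

$$\sigma F'(x)\,\frac{d\mu^\varepsilon}{dx}=\int_{-\infty}^x(y-\mathbb EX_0)\,\mu^\varepsilon(dy)=-\int_x^\infty(y-\mathbb EX_0)\,\mu^\varepsilon(dy).$$

Here $|F'|\le C$, because $V_1$ is bounded and $1+|y|\le C\operatorname{sign}(y)V_0'(y)$ for large $|y|$. □

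For real $F,G\in L^2(\mu^\varepsilon)$, let $\nu_{F,G}$ be the spectral measure of $-\mathcal L$ associated with the centred functions. It is carried by $[\lambda_*,\infty)$. Put

$$\rho_{F,G}(d\lambda)=\lambda\,\nu_{F,G}(d\lambda),\qquad [F,G]_\omega=\int\frac{\rho_{F,G}(d\lambda)}{\lambda^2+\omega^2}.$$

The total masses of $\nu_{F,G}$ and $\rho_{F,G}$ are $\operatorname{Cov}(F,G)$ and $\mathcal E(F,G)$. The spectral density of $X$ is $f(\omega)=2[x,x]_\omega$, and $\operatorname{Var}z_0=\frac1{2\pi}\int_{\mathbb R}|H|^2f\,d\omega$.

**Lemma 2.3.** *We have $c\le(1+\omega^2)f(\omega)\le C$. For every filter, $\mathbb Ez_0^4\le C(\mathbb Ez_0^2)^2$.*

*Proof.* The measure $\rho_{x,x}$ has mass $\sigma$, which gives the upper bound on $f$. The measure $\nu_{x,x}$ has mass at least $c$ and first moment $\sigma$. It therefore gives mass at least $c/2$ to a fixed interval $[\lambda_*,C]$, which gives the lower bound.

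Next, $X_t-\mathbb EX_0=\int_{-\infty}^te^{s-t}\big(dX_s+(X_s-\mathbb EX_0)\,ds\big)$. Hence

$$z_0-\mathbb Ez_0=\int g(s)\big(dX_s+(X_s-\mathbb EX_0)\,ds\big),\qquad g(s)=\sum_jk_je^{s+jh}\mathbf 1_{s<-jh}.$$

By Plancherel's identity, $\|g\|_{L^2}^2=\frac1{2\pi}\int|H|^2(1+\omega^2)^{-1}d\omega\le C\operatorname{Var}z_0$. Apply Lemma 2.2 with $p=4$. □

### 2.2 Spectral density

A filter may select any frequency, so we need estimates that are uniform in $\omega$.

**Proposition 2.4.** *Write $u=\varepsilon^2\omega$. For $\omega\ne0$,*

$$|\omega^2f(\omega)-2\Sigma R(u)|\le C(\varepsilon+|\omega|^{-1/2}). \tag{2.4}$$

*If $V_0(x)=x^2/2$, then for all $\omega$,*

$$\Big|\frac{A^2+\omega^2}{2\Sigma}f(\omega)-R(u)\Big|\le C(\varepsilon^2+\varepsilon\bar u). \tag{2.5}$$

*Proof.* We use $f/2=[U,U]_\omega-2[U,\varphi]_\omega+[\varphi,\varphi]_\omega$.

*Step 1: the corrector.* Let $u\neq0$ and $\mathcal G=(iu-\varepsilon^2\mathcal L)^{-1}$. This operator has norm at most $1/|u|$ and is symmetric for the bilinear pairing $\langle F,G\rangle=\int FG\,d\mu^\varepsilon$. By the spectral theorem,

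$$\omega^2[\varphi,\varphi]_\omega=u^2\operatorname{Re}\langle\Phi^\varepsilon,\mathcal G\Phi^\varepsilon\rangle.$$

Let $w=(iu-\mathcal L_0)^{-1}\Phi=\sum_jc_je_j/(\lambda_j+iu)$. In $L^2(\mu)$, the norms of $w$ and $w'$ are at most $C/(1+|u|)$, and the norm of $\operatorname{Re}w$ is at most $C/(1+u^2)$. We have

$$(iu-\varepsilon^2\mathcal L)w^\varepsilon=\Phi^\varepsilon+e,\qquad e=\varepsilon\alpha V_0'\,(w')^\varepsilon,$$

and $\|e\|_2\le C\varepsilon/(1+|u|)$ by Lemma 2.1. Using $\mathcal G\Phi^\varepsilon=w^\varepsilon-\mathcal Ge$ twice gives

$$\langle\Phi^\varepsilon,\mathcal G\Phi^\varepsilon\rangle=\langle\Phi^\varepsilon,w^\varepsilon\rangle-\langle w^\varepsilon,e\rangle+\langle\mathcal Ge,e\rangle.$$

Multiply by $u^2$ and take real parts. By Lemma 2.1, the three terms are $\Sigma(R(u)-1)+O(\varepsilon^2)$, $O(\varepsilon\bar u^2)$ and $O(\varepsilon^2)$. Thus

$$\omega^2[\varphi,\varphi]_\omega=\Sigma(R(u)-1)+O(\varepsilon\bar u^2+\varepsilon^2), \tag{2.6}$$

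which is trivially true at $\omega=0$ as well.

*Step 2: proof of (2.4).* Let $G\in\{U,\varphi\}$. Since $\lambda^{3/2}|\omega|^{1/2}\le\lambda^2+\omega^2$,

$$\big|\omega^2[U,G]_\omega-\mathcal E(U,G)\big|=\Big|\int\frac{\lambda^3\,\nu_{U,G}(d\lambda)}{\lambda^2+\omega^2}\Big|\le\frac{\|\mathcal LU\|_2\,\mathcal E(G,G)^{1/2}}{|\omega|^{1/2}}\le \frac C{|\omega|^{1/2}}.$$

Lemma 2.1 gives $\mathcal E(U,U)=\Sigma+O(\varepsilon^2)$ and $\mathcal E(U,\varphi)=O(\varepsilon^2)$. Together with (2.6), this proves (2.4).

*Step 3: an approximate eigenfunction.* Now let $V_0=x^2/2$. By (2.1),

$$(-\mathcal L-A)U=\Psi:=\alpha x(\psi^\varepsilon-K)-A\varphi.$$

The function $(\psi-K)e^{-V_1/\sigma}$ has a bounded periodic primitive. For centred $G$, one integration by parts and the spectral gap therefore give

$$|\langle\Psi,G\rangle|\le C\varepsilon(\|G\|_2+\|G'\|_2)\le C\varepsilon\,\mathcal E(G,G)^{1/2}.$$

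By duality,

$$\int(1-A/\lambda)^2\rho_{U,U}(d\lambda)\le C\varepsilon^2. \tag{2.7}$$

*Step 4: proof of (2.5).* Put $q(\lambda)=(\omega^2-A\lambda)/(\lambda^2+\omega^2)$. Direct calculation gives

$$(A^2+\omega^2)[U,G]_\omega=A\operatorname{Cov}(U,G)+\int(1-A/\lambda)\,q(\lambda)\,\rho_{U,G}(d\lambda), \tag{2.8}$$

and $q(\lambda)^2\le(A^2+\omega^2)/(\lambda^2+\omega^2)$.

Take $G=U$. Lemma 2.1 gives $A\operatorname{Var}U=\Sigma+O(\varepsilon^2)$, so

$$\int(1-A/\lambda)\,\rho_{U,U}(d\lambda)=\mathcal E(U,U)-A\operatorname{Var}U=O(\varepsilon^2).$$

Both $q$ and $q'$ are bounded on $[\min(\lambda_*,A),\infty)$, uniformly in $\omega$. Hence $|q(\lambda)-q(A)|\le C|1-A/\lambda|$ there. By (2.7) and (2.8),

$$(A^2+\omega^2)[U,U]_\omega=\Sigma+O(\varepsilon^2).$$

Since $[\varphi,\varphi]_\omega\le\operatorname{Var}\varphi/\lambda_*\le C\varepsilon^2$, formula (2.6) remains true with $A^2+\omega^2$ in place of $\omega^2$ on the left. Finally take $G=\varphi$ in (2.8). We have $\operatorname{Cov}(U,\varphi)=O(\varepsilon^2)$. By the Cauchy–Schwarz inequality and (2.7), the integral is bounded by

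$$C\varepsilon\big((A^2+\omega^2)[\varphi,\varphi]_\omega\big)^{1/2}\le C\varepsilon(\bar u+\varepsilon).$$

Adding the three contributions gives (2.5). □

## 3 Point estimates from filtered data

Put $\xi_n=(z_n-z_{n-1})/\sqrt h$, so that $\widehat\Sigma=\frac1{2N}\sum_n\xi_n^2$. By Taylor's formula, $\widehat A=S_N/D_N$, where

$$S_N=\frac{V_0(z_0)-V_0(z_N)}T+\frac1{2N}\sum_{n=1}^NV_0''(\tilde z_n)\xi_n^2,\qquad D_N=\frac1N\sum_{n=1}^NV_0'(z_{n-1})^2, \tag{3.1}$$

and $\tilde z_n$ lies between $z_{n-1}$ and $z_n$.

### 3.1 A consistent filter

For an integer $\delta\ge1$, extrapolate two consecutive moving averages:

$$y_n=\frac1\delta\sum_{j=0}^{\delta-1}x_{n-j},\qquad z_n=y_n+\kappa\,(y_n-y_{n-\delta}),\qquad \kappa=\frac{\sqrt{2\delta-1}-1}2. \tag{3.2}$$

The coefficient is chosen so that $(1+\kappa)^2+\kappa^2=\delta$. This filter is causal, its weights sum to one, and it is the identity for $\delta=1$.

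**Theorem 3.1.** *Under Assumption 1, suppose that $\delta h/\varepsilon^2\to\infty$ and $\delta^2h\to0$. Then the filter (3.2) is consistent at every model. If $h/\varepsilon^4\to\infty$, the choice $\delta=\lceil\varepsilon h^{-3/4}\rceil$ satisfies both conditions.*

For $h=\varepsilon^\beta$ with any $\beta\in(0,4)$, one may instead take $\delta=\lceil h^{-1/2}/\log(1/h)\rceil$, which does not use $\varepsilon$.

*Proof.* The conditions on the stated choices of $\delta$ follow by substitution. Let $\Delta=\delta h$, so that $\varepsilon^2\ll\Delta\ll1$. We have

$$z_n-z_{n-1}=\frac{(1+\kappa)(x_n-x_{n-\delta})-\kappa(x_{n-\delta}-x_{n-2\delta})}{\delta}.$$

Thus $\xi_n=\int g_n\,dX$ for a step function $g_n$ supported in $[nh-2\Delta,nh]$. It satisfies $\|g_n\|_{L^2}=1$ and $|g_n|\le\Delta^{-1/2}$, and its total variation is at most $4\Delta^{-1/2}$. Lemma 2.2 gives, for every $p\ge2$,

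$$\|\xi_n\|_p\le C_p,\qquad \|z_n-x_{n-2\delta}\|_p+\|z_{n-1}-x_{n-2\delta}\|_p\le C_p\,\delta\sqrt h\to0. \tag{3.3}$$

By (2.1) and Itô's formula, $dX=\sqrt{2\sigma}\,\psi^\varepsilon dW-\alpha V_0'\psi^\varepsilon dt-d\varphi(X)$. Therefore

$$\|\xi_n-M_n\|_2\le C\Big(\sqrt\Delta+\frac\varepsilon{\sqrt\Delta}\Big)\to0,\qquad M_n=\sqrt{2\sigma}\int g_n\psi^\varepsilon(X_t)\,dW_t.$$

To find the bracket $\langle M_n\rangle=2\sigma\int g_n^2\,\psi^\varepsilon(X_t)^2dt$, solve $\mathcal L_0\chi=\psi^2-K$. Then

$$(\psi^\varepsilon)^2-K=\mathcal L(\varepsilon^2\chi^\varepsilon)+\varepsilon\alpha V_0'\,(\chi')^\varepsilon.$$

Since $\|g_n^2\|_{L^2}\le\Delta^{-1/2}$, Lemma 2.2 yields $\|\langle M_n\rangle-2\Sigma\|_2\le C(\varepsilon/\sqrt\Delta+\varepsilon)$. Consequently,

$$\xi_n^2=2\Sigma+Y_n+o(1)\quad\text{in }L^1,\qquad Y_n=M_n^2-\langle M_n\rangle,$$

uniformly in $n$.

The variable $Y_n$ is bounded in $L^2$ and is determined by the path up to time $nh$. It has mean zero conditionally on the path up to time $nh-2\Delta$. For bounded $G$, the variables $G(x_{n-2\delta})Y_n$ are therefore orthogonal at lags of at least $2\delta$. Their average has second moment at most $C\delta/N=C\Delta/T\to0$.

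For $G\in\{1,V_0'',(V_0')^2\}$, the average of $G(x_{n-2\delta})$ has variance at most $C/T$ by the spectral gap. Its mean tends to $\int G\,d\mu^0$ by Lemma 2.1. By (3.3), we may replace $\tilde z_n$ and $z_{n-1}$ by $x_{n-2\delta}$ in (3.1), with an error that vanishes in $L^1$. The boundary term is $O(1/T)$ in $L^1$. We obtain, in $L^1$,

$$\widehat\Sigma\to\Sigma,\qquad S_N\to\Sigma\int V_0''\,d\mu^0,\qquad D_N\to\int(V_0')^2d\mu^0.$$

Integration by parts gives $\sigma\int V_0''\,d\mu^0=\alpha\int(V_0')^2d\mu^0$. Hence $\widehat A\to\Sigma\alpha/\sigma=A$ in probability. □

*Remark 1.* Take the plain moving average $z=y$ with $\delta\to\infty$ and $\delta h\to0$, as in [5, Theorem 4.1]. Lemma 2.2 gives $\mathbb E\widehat\Sigma\le C/\delta$, so $S_N\to0$ by (3.1). The denominator has the same limit as above, because $\|y_n-x_n\|_2\le C\sqrt{\delta h}$. Thus $\widehat A(y)\to0$ in probability. The extrapolation in (3.2) restores the missing quadratic variation.

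### 3.2 Lower bound

**Theorem 3.2.** *Let Assumption 1 hold.*

*(i) Let $\mathcal M$ be a set of models with $\inf_{\mathcal M}K<\sup_{\mathcal M}K=1$. If a family of filters is consistent at every model of $\mathcal M$, then*

$$\frac h{\varepsilon^4}\to\infty\qquad\text{and}\qquad\frac h{\varepsilon^2}\sup_\omega|H(\omega)|^2\to\infty. \tag{3.4}$$

*(ii) If $h=o(\varepsilon^4)$, no family of filters is consistent at two models with different values of $K$.*

Part (i) applies to the pair formed by a non-flat model and its own homogenized equation. It also applies when $V_1$ is known and non-constant, and $\sigma$ ranges over $(0,\infty)$. Nonnegative weights with sum one satisfy $|H|\le1$, so for them (3.4) forces $h\gg\varepsilon^2$. With Theorem 3.1, this proves the table of Section 1.

We first turn consistency into moment bounds.

**Lemma 3.3.** *If a family of filters is consistent at a model, then $\mathbb E\widehat\Sigma\to\Sigma$ at that model, and*

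$$J:=\frac1{2\pi}\int_{\mathbb R}\frac{|H(\omega)|^2}{1+\omega^2}\,d\omega=O(1).$$

*Proof.* The sequence $\xi_n$ is itself the output of a filter. By Lemma 2.3, $\|\widehat\Sigma\|_2\le\frac12\|\xi_1^2\|_2\le C\,\mathbb E\widehat\Sigma$. The Paley–Zygmund inequality gives $\mathbb P(\widehat\Sigma\ge\frac12\mathbb E\widehat\Sigma)\ge c$. By consistency, $\mathbb E\widehat\Sigma$ is then bounded. Hence $\widehat\Sigma$ is bounded in $L^2$, and its mean converges to $\Sigma$.

Since $J\le C\,\mathbb Ez_0^2$, it remains to exclude that $v=\mathbb Ez_0^2\to\infty$ along a subsequence. In that case Assumption 1 and Lemma 2.3 give $\mathbb ED_N\ge cv$ and $\|D_N\|_2\le Cv$. Thus $D_N\ge cv/2$ with probability bounded away from zero. On the other hand, (3.1) gives $\mathbb E|S_N|\le C(1+v/T)=o(v)$. So $|\widehat A|\le A/2$ with probability bounded away from zero, which contradicts consistency. □

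*Proof of Theorem 3.2.* Let $s(\omega)=\frac2h|\sin\frac{\omega h}2|\le|\omega|$. Let $m_\varepsilon$ be the image of

$$\frac h{2\pi}\,\frac{s(\omega)^2|H(\omega)|^2}{1+\omega^2}\,d\omega$$

under $\omega\mapsto u=\varepsilon^2|\omega|$. We regard it as a measure on the compact space $[0,\infty]$. It does not depend on the model, and at every model

$$\mathbb E\widehat\Sigma=\int\tfrac12(1+\omega^2)f(\omega)\,m_\varepsilon(du),\qquad\omega=u/\varepsilon^2. \tag{3.5}$$

Its total mass is bounded, by Lemmas 2.3 and 3.3. From the definition,

$$m_\varepsilon([0,u])\le\min\Big\{\frac h{\varepsilon^4}Ju^2,\ \frac h{\pi\varepsilon^2}\,u\sup|H|^2\Big\}. \tag{3.6}$$

Suppose that one of the limits in (3.4) fails. Along a subsequence we then have $m_\varepsilon([0,u])\le C(u+u^2)$ for all $u$. Along a further subsequence, $m_\varepsilon$ converges weakly to a measure $m$ with $m(\{0\})=0$.

The integrand of (3.5) is bounded, so the region $u\le\varepsilon$ contributes $o(1)$. On $u>\varepsilon$, it equals $\Sigma R(u)+O(\sqrt\varepsilon)$ by (2.4). The function $R$ is continuous on $[0,\infty]$, with $R(\infty)=1/K$. Lemma 3.3 now gives

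$$\int R\,dm=1\quad\text{at every model where the filters are consistent.} \tag{3.7}$$

In case (i), the bounds $1\le R\le1/K$ and $\sup_{\mathcal M}K=1$ show that $m$ has mass one. At a non-flat model $R>1$ on $(0,\infty]$, which contradicts (3.7).

In case (ii), (3.6) shows that $m$ is carried by $\{\infty\}$. By (3.7), its mass equals $K$ at every model where the filters are consistent. □

## 4 Ornstein–Uhlenbeck process

Let $V_0(x)=x^2/2$ and fix $0<a<b$. Let $\mathcal P$ be a set of pairs $(\sigma,V_1)$ such that:

- $\sigma$ stays in a compact subset of $(0,\infty)$;
- the potentials $V_1$ are even and bounded in $C^2$;
- at least one $V_1$ is constant and at least one is not.

An example is $V_1(y)=t\cos y$ with $t\in[0,1]$ and $\sigma$ fixed. Let $\mathcal M$ consist of all models with $(\sigma,V_1)\in\mathcal P$ and $A=K\alpha\in[a,b]$. Put $\Gamma_*=\sup_{\mathcal P}\Gamma\in(0,\infty)$, with $\Gamma$ as in (2.2).

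For a fixed filter, the ergodic theorem gives

$$\bar A:=\lim_{N\to\infty}\widehat A(z)=\frac{\mathbb E(z_1-z_0)^2}{2h\,\mathbb Ez_0^2}\quad\text{a.s.}$$

We study the minimax relative bias

$$\mathcal B(\varepsilon,h)=\inf_k\,\sup_{\mathcal M}\,|\bar A/A-1|.$$

Nothing is required of $\widehat\Sigma$ here, and the length of the filter is unrestricted.

**Theorem 4.1.** *In this setting, the following hold as $\varepsilon\to0$.*

*(i) If $h/\varepsilon^4\to\infty$ and $h/\varepsilon^2\to0$, then*

$$\mathcal B(\varepsilon,h)=(1+o(1))\,\frac{\Gamma_*}\pi\operatorname{AGM}(b+a,b-a)\,\frac{\varepsilon^4}h\log\frac h{\varepsilon^4}.$$

*(ii) Let $h=O(\varepsilon^4)$. If a family of filters satisfies $\bar A\to A$ uniformly on the flat models of $\mathcal M$, then $\bar A\to\alpha$ at every model of $\mathcal M$. In particular, $\liminf\mathcal B(\varepsilon,h)>0$.*

By (ii), every filter that is correct on homogenized data reproduces the bias found in [13] for unfiltered data.

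### 4.1 Representation of the bias

On $[0,\pi/h]$ we use $\omega$ and $s=\frac2h\sin\frac{\omega h}2\in[0,2/h]$ interchangeably as coordinates. They satisfy $s\le\omega\le\pi s/2$. As before, $u=\varepsilon^2\omega$.

Let $\tilde f(\omega)=\sum_{j\in\mathbb Z}f(\omega+2\pi j/h)$. Since the potentials are even, $\mathbb Ez_0=0$, and so

$$\bar A=\frac h2\,\frac{\int s^2\tilde f\,d\gamma}{\int\tilde f\,d\gamma},\qquad d\gamma=|H|^2d\omega\ \text{ on }[0,\pi/h]. \tag{4.1}$$

**Lemma 4.2.** *The value of $\mathcal B(\varepsilon,h)$ is unchanged if $\gamma$ in (4.1) ranges over all nonzero finite positive measures on $[0,\pi/h]$.*

*Proof.* Fix $\varepsilon$ and $h$. Symmetrize $\gamma$ on the circle $\mathbb R/(2\pi/h)\mathbb Z$ and convolve it with a Fejér kernel. The result is an even nonnegative trigonometric polynomial. By the Fejér–Riesz theorem it equals $|H|^2$ for a real filter.

The $n$-th Fourier coefficient of $\tilde f$ is $h\operatorname{Cov}(x_n,x_0)=O(he^{-\lambda_*h|n|})$, uniformly on $\mathcal M$. Hence the Fejér means of $\tilde f$ and $s^2\tilde f$ converge uniformly in $\omega$ and on $\mathcal M$. Since $\tilde f$ is bounded below, the ratio (4.1) converges uniformly on $\mathcal M$ as the order of the kernel grows. □

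Let $f_0(\omega)=2\Sigma/(A^2+\omega^2)$ be the spectral density of (1.2), let $\tilde f_0$ be its periodization, and put $r=\tilde f/\tilde f_0$. For a flat model, $r=1$.

**Lemma 4.3.** *If $h\le\varepsilon^2$, then uniformly on $\mathcal M$ and on $[0,\pi/h]$,*

$$|r(\omega)-R(u)|\le C\Big(\varepsilon^2+\varepsilon\bar u+\frac{h^2}{\varepsilon^4}\bar u^2\Big).$$

*Proof.* The number $r(\omega)$ is a weighted mean of $(f/f_0)(\omega_j)$, where $\omega_j=\omega+2\pi j/h$ and the weights are proportional to $f_0(\omega_j)$. The term $j=0$ is covered by (2.5).

Since $\sum_{j\ne0}f_0(\omega_j)\le Ch^2$, the other terms have total weight at most $\min\{1,Ch^2(1+\omega^2)\}$. For these terms $|\omega_j|\ge\omega$, so (2.3) and (2.5) give

$$|(f/f_0)(\omega_j)-R(u)|\le C\varepsilon+\frac C{1+u^2}.$$

Multiply the two bounds and use $h^2\omega^2=h^2\varepsilon^{-4}u^2$. □

Summing the geometric covariances of the sampled Ornstein–Uhlenbeck process shows that $\tilde f_0$ is proportional to $1/(A_h^2+s^2)$, where $A_h=\frac2h\sinh\frac{Ah}2$. Normalize $\gamma$ to have mass $2/h$, and set

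$$F(x)=\int\frac{d\gamma}{x^2+s^2}.$$

At a flat model with drift coefficient $A$, formula (4.1) becomes

$$\bar A^0=\frac1{F(A_h)}-\frac{hA_h^2}2=\frac{1+O(h^2)}{F(A)}+O(h). \tag{4.2}$$

The second equality uses $1\le F(A)/F(A_h)\le A_h^2/A^2$. Define the probability measures

$$dP=\frac{d\gamma}{(A_h^2+s^2)F(A_h)},\qquad dQ=\frac{hs^2}{2\bar A^0}\,dP,$$

and write $P[\cdot]$ and $Q[\cdot]$ for integrals against them. At a general model,

$$\bar A=\bar A^0\,\frac{Q[r]}{P[r]}. \tag{4.3}$$

For $x,\Omega>0$ we also have

$$P(s>\Omega)\le\Big(1+\frac{x^2}{\Omega^2}\Big)\frac{F(x)}{F(A_h)},\qquad Q(s\le\Omega)\le\frac{h\Omega^2}{2\bar A^0}. \tag{4.4}$$

### 4.2 An extremal problem

By (4.2), accuracy on flat models means that $F(x)$ is close to $1/x$ on $[a,b]$. By (4.4), the size of $F$ at large $x$ limits the variance that the filter can place at high frequencies. The next lemma finds how large $F$ can be there. Let

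$$\frac1{c_*}=\int_b^\infty\frac{dt}{\sqrt{(t^2-a^2)(t^2-b^2)}}.$$

The substitution $t=b/\sin\vartheta$ and Gauss's formula for the complete elliptic integral give $c_*=\frac2\pi\operatorname{AGM}(b+a,b-a)$.

The construction in part (ii) is the classical potential-theoretic one for Zolotarev's problem [8]. Rational approximations of this type are also used to design finite difference grids [10].

**Lemma 4.4.** *Let $0<\eta<1$.*

*(i) If $F$ is as above and $|xF(x)-1|\le\eta$ on $[a,b]$, then*

$$F(x)\le\frac1x+\frac2{c_*\log(1/\eta)}\qquad\text{for }x>b.$$

*(ii) As $\eta\to0$, there are finite sums $F_\eta(x)=v+\sum_jg_j/(x^2+s_j^2)$, with $g_j>0$ and $0\le s_j\le1/(\pi v)$, such that*

$$|xF_\eta(x)-1|\le\eta\ \text{ on }[a,b],\qquad v\ge\frac{2-o(1)}{c_*\log(1/\eta)}.$$

*Proof.* On the right half-plane slit along $[a,b]$, define

$$\varpi(x)=c_*\operatorname{Re}\int_x^\infty\frac{dt}{\sqrt{(t^2-a^2)(t^2-b^2)}},$$

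where the root behaves like $t^2$ at infinity. The integrand is imaginary on the slit and real on the imaginary axis. Thus $\varpi$ is single-valued and harmonic, equals one on $[a,b]$, and vanishes on the imaginary axis and at infinity. It is the harmonic measure of the slit. For real $x>b$ we have $\varpi(x)\ge c_*/x$, and $x\varpi(x)\to c_*$ as $x\to\infty$.

(i) The function $x/(x^2+s^2)=\frac12\big((x+is)^{-1}+(x-is)^{-1}\big)$ has positive real part in the right half-plane. Hence $w=(1-xF)/(1+xF)$ is analytic there, with $|w|<1$. On $[a,b]$ we have $|w|\le\eta$. The maximum principle for $\log|w|$, that is, the two-constants theorem [14], gives $|w|\le\eta^{\varpi}$. For $x>b$,

$$xF(x)\le\frac{1+|w(x)|}{1-|w(x)|}\le\coth\frac{c_*\log(1/\eta)}{2x}\le1+\frac{2x}{c_*\log(1/\eta)}.$$

(ii) The function $\varpi$ is superharmonic in the half-plane and has zero boundary values. By the Riesz decomposition [14], it is the Green potential of a positive measure $\Lambda$ on $[a,b]$:

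$$\varpi(x)=\int\log\Big|\frac{x+p}{x-p}\Big|\,\Lambda(dp).$$

Letting $x\to\infty$ gives $\int p\,\Lambda(dp)=c_*/2$. Write $|\Lambda|$ for the total mass. For each $n$, choose $p_1,\dots,p_n\in[a,b]$ so that the empirical measures converge to $\Lambda/|\Lambda|$. Set

$$B_n(x)=\prod_{j=1}^n\frac{x-p_j}{x+p_j},\qquad S=\sum_{j=1}^np_j=(1+o(1))\frac{c_*n}{2|\Lambda|}.$$

Truncating the logarithmic kernel from above makes it continuous on $[a,b]^2$. As the truncation level grows, the truncated potentials of $\Lambda$ increase to one, uniformly on $[a,b]$ by Dini's theorem. It follows that

$$\max_{[a,b]}|B_n|\le e^{-(1-o(1))n/|\Lambda|}.$$

The least $n$ for which this maximum is at most $\eta/3$ therefore has $S\le(\frac12c_*+o(1))\log(1/\eta)$.

For this $n$, define $xF_\eta(x)=(1+B_n(x))/(1-B_n(x))$. It is within $\eta$ of one on $[a,b]$. It is rational and odd, has positive real part in the right half-plane, and behaves like $x/S$ at infinity. Such a function has only simple poles, on the imaginary axis and with positive residues (Foster's theorem [4]). Its partial fraction expansion has the required form, with $v=1/S$.

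Finally, $B_n(is)=\exp\big(2i\sum_j\arctan(p_j/s)\big)$ for $s>0$. A pole at $is$ requires $\sum_j\arctan(p_j/s)\ge\pi$, and hence $s\le S/\pi$. □

### 4.3 Minimax bias

*Proof of Theorem 4.1(i).* Put $\theta=\varepsilon^4/h$, $\ell=\log(1/\theta)$ and $\tau=\sqrt h/\varepsilon$. Then $\theta,\tau\to0$, and for small $\varepsilon$ we have $h\le\theta$ and $\ell\le2\log(1/\varepsilon)$. We must show that $\mathcal B\sim\frac12\Gamma_*c_*\theta\ell$.

Since $\varepsilon=\tau\sqrt\theta$, Lemma 4.3 gives

$$|r-R|\le C\tau(\theta+\bar u^2). \tag{4.5}$$

Also $P[u^2]\le C\varepsilon^4P[s^2]\le C\theta\bar A^0$. Hence, whenever $\bar A^0$ is bounded,

$$P[r]=1+O(\theta). \tag{4.6}$$

*Upper bound.* Take $F_\eta$ from Lemma 4.4(ii) with $\eta=\theta$. From $F_\eta(b)\le2/b$ we get

$$c\le1/v\le C\ell,\qquad s_j\le C\ell,\qquad \sum_jg_j\le C\ell^2.$$

We realize the constant $v$ by one atom at a high frequency. Set

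$$t=1-\frac{\Gamma_*\theta}v,\qquad vs_*^2=\frac{2t}h-\sum_jg_j.$$

Let $\gamma$ have mass $g_j/t$ at each $s_j$ and mass $vs_*^2/t$ at $s_*$. Its total mass is $2/h$. Since $s_*^2\sim2/(hv)$, we have $hs_*\to0$ and $s_j\le s_*$ for small $\varepsilon$. So $\gamma$ is admissible in Lemma 4.2.

For $A\in[a,b]$,

$$tF(A)=F_\eta(A)-\frac{vA^2}{A^2+s_*^2}=\frac{1+O(\theta)}A.$$

By (4.2), $\bar A^0=tA(1+O(\theta))$. On the support of $\gamma$ we have $u^2\le(2+o(1))\theta/v$. Therefore (2.3) and (4.5) give

$$1-o(\theta\ell)\le Q[r]\le1+\frac{2\Gamma_*\theta}v+o(\theta\ell),$$

uniformly on $\mathcal M$. Substituting in (4.3) and using (4.6),

$$\sup_{\mathcal M}|\bar A/A-1|\le\frac{\Gamma_*\theta}v+o(\theta\ell)\le\Big(\frac{\Gamma_*c_*}2+o(1)\Big)\theta\ell.$$

*Lower bound.* Let $\eta=\sup_{\mathcal M}|\bar A/A-1|$ for a given family of filters. By the upper bound, it suffices to consider families with $\eta\le C\theta\ell$.

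The flat models give $|\bar A^0/A-1|\le\eta$ for all $A\in[a,b]$. By (4.2), $|xF(x)-1|\le C\theta\ell$ on $[a,b]$. Lemma 4.4(i) then yields $F(\ell^2)\le(2+o(1))/(c_*\ell)$.

Fix a non-flat model. Apply (4.4) with $x=\ell^2$ and $\Omega=\ell^3$ to get

$$P(s>\ell^3)\le\frac{(2+o(1))A}{c_*\ell},\qquad Q(s\le\ell^3)\to0. \tag{4.7}$$

Both $\bar A/A$ and $\bar A^0/A$ are within $\eta$ of one. By (4.3) and (4.6), $Q[r]\le1+2\eta+o(\theta\ell)$. Since $R-1\ge c\bar u^2$, inequality (4.5) gives $r-1\ge(1-C\tau)(R-1)-C\tau\theta$. Thus

$$Q[R-1]\le2\eta+o(\theta\ell). \tag{4.8}$$

Fix $u_0>0$ and let $E=\{s>\ell^3,\ u\le u_0\}$. By (4.8) and Markov's inequality, $Q(u>u_0)\to0$. With (4.7), this gives $Q(E)\to1$. Moreover,

$$Q[s^{-2}\mathbf 1_E]=\frac{hP(E)}{2\bar A^0}\le\frac{(1+o(1))h}{c_*\ell}.$$

The Cauchy–Schwarz inequality now shows that

$$Q[u^2\mathbf 1_E]\ge\varepsilon^4Q[s^2\mathbf 1_E]\ge\frac{\varepsilon^4Q(E)^2}{Q[s^{-2}\mathbf 1_E]}\ge(c_*-o(1))\,\theta\ell.$$

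On $E$ we have $R(u)-1\ge u^2(R(u_0)-1)/u_0^2$. Hence (4.8) implies

$$\liminf_{\varepsilon\to0}\frac\eta{\theta\ell}\ge\frac{c_*}2\,\frac{R(u_0)-1}{u_0^2}.$$

Let $u_0\to0$ and take the supremum over non-flat models. The right-hand side becomes $\Gamma_*c_*/2$. □

*Proof of Theorem 4.1(ii).* By (4.2), $xF(x)\to1$ uniformly on $[a,b]$. Lemma 4.4(i) gives $F(1/\varepsilon)\to0$. By (4.4) with $x=\Omega=1/\varepsilon$, we get $P(s>1/\varepsilon)\to0$.

Lemma 4.3 shows that $r=R+o(1)$ uniformly. Since $R$ is bounded and $u\le\pi\varepsilon/2$ on $\{s\le1/\varepsilon\}$, it follows that $P[r]\to1$. On the other hand, for every fixed $u_0>0$,

$$Q(u\le u_0)\le\frac h{2\bar A^0}\Big(\frac1{\varepsilon^2}+\frac{u_0^2}{\varepsilon^4}P(s>1/\varepsilon)\Big)\to0,$$

because $h=O(\varepsilon^4)$. Therefore $Q[r]\to R(\infty)=1/K$, and (4.3) gives $\bar A\to A/K=\alpha$.

The argument applies along any subsequence, and $\alpha\ne A$ at a non-flat model. So $\mathcal B$ cannot tend to zero along a subsequence. □
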